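# Encrypted Nonlinear Control without Re-encryption: The Disturbance Threshold of an Incrementally Stable Loop and a Method using Random Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when a nonlinear dynamic controller can run over encrypted data forever, with no re-encryption and a bounded number of homomorphic operations behind each output. We consider Lipschitz plants in input–output form with bounded additive disturbances, and Lipschitz controllers, possibly unstable, that make the loop exponentially incrementally stable. The sensor and the actuator have no memory. Each such loop has a critical disturbance level, possibly infinite, defined by invariant sets of two copies of the loop. Below this level, every accuracy $\epsilon$ is attained by circuits of multiplicative depth $O(\log(1/\epsilon))$ and size polynomial in $1/\epsilon$. Above it, every deterministic design has an error floor, however large the bound on the operations. Furthermore, for plants with a relative degree and an input gain of fixed sign, a small random dither removes the threshold. For disturbances independent of the dither, the error at each time is at most $\epsilon$ with probability $1-\delta$, using the last $O(\epsilon^{-2}\log(1/(\epsilon\delta)))$ measurements. An example shows that this order cannot be improved in general when $\delta\le\epsilon^3$.

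## I. Introduction

A controller that runs on a remote server exposes the signals of the plant to that server. Encrypted control prevents this by evaluating the control law with homomorphic encryption (HE), so that the server handles only ciphertexts [2], [3].

However, a dynamic controller updates its state indefinitely, whereas somewhat and leveled HE support only circuits of bounded depth. One remedy is bootstrapping [3], recently applied to nonlinear controllers in [4]. Another is re-encryption, in which the actuator decrypts a signal and returns a fresh encryption of it over an additional link. In [2], the whole state is re-encrypted.

Later works reduced the traffic on this link. Lee, Lee, Kim, and Shim [1] write the output of a linear controller in terms of finitely many past inputs and outputs, so that only the output is re-encrypted; see also [5]. The same architecture serves nonlinear controllers that have an exact input–output form [6] or a stable observer [7]. All of these designs assume that the link is available.

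On the other hand, some designs use neither the link nor bootstrapping. Periodic resets [8] introduce transients, and truncation of the impulse response requires a stable or contractive controller [7], [9]. Integer state matrices [10], [11] apply to linear controllers and need a cryptosystem that tolerates unlimited linear recursion. These approaches are compared in [12]. We know of no earlier result that decides, for a general nonlinear controller, whether the link can be dropped.

### A. Contribution and Outline

We answer this question for Lipschitz, exponentially incrementally stable loops in which the plant has input–output form and the additive disturbance is bounded by $\rho$. The sensor and the actuator are memoryless. The answer is given by a number $\rho^*\in[0,\infty]$. It is the infimum of the disturbance levels at which two copies of the loop can be given identical measurements and kept apart forever, despite small corrections of their states.

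- If $\rho<\rho^*$, the link can be dropped at every accuracy (Theorem 1). The controller need not be stable, and no observer is assumed.
- If $\rho>\rho^*$, there is an accuracy that no deterministic design with boundedly many operations and no link attains (Theorem 2).
- If the plant has a relative degree and an input gain of fixed sign, a randomized design needs no link for any $\rho$ (Theorem 3). It is accurate with high probability at each time, for disturbances independent of its random signs. The order of its window length is optimal on an example, for small failure probabilities (Theorem 4).

The case $\rho=\rho^*$ is not decided. The circuits are built from tables whose size is exponential in the state dimension, so the positive results concern feasibility rather than real-time efficiency.

Several ingredients have precedents. We use robust controlled invariance [14], the two-copy construction of fault diagnosis [15], and grid abstractions of incrementally stable systems [16]. Reducing the synchronization of all states to that of pairs goes back to Černý [17]. There one chooses the input word, whereas here the disturbance chooses it and the controller only perturbs its own state. Section V draws on signalling through the plant [18], correlation tests for watermarks [19], and random coding against unknown interference [20].

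Section II formulates the problem. Section III presents the design below the critical level, and Section IV proves the converse. Section V presents the randomized design. Section VI discusses classes of controllers and previous results, Section VII works out an example, and Section VIII concludes.

### B. Notation

We write $\|\cdot\|$ for the infinity norm, $B_\eta(v)$ for the closed ball of radius $\eta$ around $v$, and $\mathrm{col}\{\cdot\}$ for a stacked vector. The ring $\mathbb Z_N$ is represented by the integers in $[-N/2,N/2)$. Given a step $L>0$, the map $Q$ rounds each component to a nearest multiple of $L$. Constants in $O(\cdot)$ and degrees of polynomial bounds may depend on the loop and the disturbance levels, but not on $\epsilon$ or $\delta$.

## II. Preliminaries & Problem Formulation

### A. Required Homomorphic Properties

Our designs use only the following property. Leveled schemes such as BGV [13], with a bounded error distribution, provide it without bootstrapping.

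**Property 1.** Given a prime $N$ and bounds on size and multiplicative depth, the parameters can be chosen so that every arithmetic circuit over $\mathbb Z_N$ within these bounds, evaluated on fresh ciphertexts, decrypts to its correct value. □

### B. Problem Formulation

Consider the plant
$$y(k)=P(z(k))+w(k),\qquad \|w(k)\|\le\rho,\tag{1}$$
with output $y(k)\in\mathbb R^l$, input $u(k)\in\mathbb R^h$, and
$$z(k):=\mathrm{col}\{y(k-1),\dots,y(k-m),u(k-1),\dots,u(k-m)\},$$
where $m\ge1$ and $z(0)$ is given. This form includes nonlinear plants with measured state and additive process noise. Observable linear plants with bounded noise also satisfy (1) for a suitable $\rho$. The given controller is
$$x(k+1)=f(x(k),y(k)),\qquad u(k)=g(x(k)),\qquad x(0)=x_0\in\mathbb R^n.\tag{2}$$
The maps $P$, $f$, and $g$ have a common Lipschitz constant $K\ge1$.

Let $\xi:=\mathrm{col}\{x,z\}\in\mathbb R^{\bar n}$, with initial value $\xi_0$, and write $P(\xi):=P(z)$ and $g(\xi):=g(x)$. Let $\Phi(\xi,y)$ be obtained by replacing $x$ with $f(x,y)$ and shifting $y$ and $g(x)$ into $z$. Then $\Phi$ is $K$-Lipschitz, and the closed loop is
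$$\xi(k+1)=\Phi\big(\xi(k),P(\xi(k))+w(k)\big).\tag{3}$$

**Assumption 1.** There are $\alpha\ge1$ and $\gamma\in(0,1)$ such that any two solutions of (3) driven by the same sequence $w$ satisfy
$$\|\xi_1(k)-\xi_2(k)\|\le\alpha\gamma^k\|\xi_1(0)-\xi_2(0)\|.\tag{4}$$
□

For linear loops this is Schur stability. Let $\beta:=\alpha/(1-\gamma)$. If a perturbation $e(k)$ is added to the update of $\xi_1$, then applying (4) to one perturbation at a time gives
$$\|\xi_1(k)-\xi_2(k)\|\le\alpha\gamma^k\|\xi_1(0)-\xi_2(0)\|+\beta\max_{i<k}\|e(i)\|.\tag{5}$$

The zero sequence is a perturbed solution with $\|e\|\le c_0:=\max_{\|w\|\le\rho}\|\Phi(0,P(0)+w)\|$. Set
$$R:=\alpha\|\xi_0\|+\beta c_0+1,\qquad \Xi:=B_R(0).$$
By (5), every solution with $\|w\|\le\rho$ eventually stays in $\Xi$. Primes denote the signals of the original loop (1), (2). The signals $\xi'$, $y'$, and $u'$ are bounded by $R-1$.

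We seek an implementation in which the sensor encrypts a function of the current measurement, the actuator applies a function of what it currently decrypts, and nothing is sent back. The server evaluates a predetermined circuit. If the number of operations behind each output is bounded, counting those performed at earlier times, then each output depends on boundedly many measurements:
$$u(k)=\phi_k\big(\{y(i)\}_{i\in I_k}\big),\qquad I_k\subset\{0,\dots,k-1\},\quad |I_k|\le r.\tag{6}$$
The sets $I_k$ are fixed in advance, and the maps $\phi_k$ are arbitrary. We call (6) an *$r$-limited law*. It has *window $W$* if $I_k\subset[k-W,k-1]$ for all $k$. A law is *$\epsilon$-accurate* if
$$\big\|\mathrm{col}\{u(k)-u'(k),\,y(k)-y'(k)\}\big\|\le\epsilon\tag{7}$$
for all $k$ and all disturbances bounded by $\rho$, the same disturbance acting on both loops.

## III. Encrypted Controller Design

Without the link, the controller must recover its own state from recent measurements. We first describe what can prevent this, and then construct a controller when that obstruction is absent.

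### A. The Critical Disturbance Level

Let $\sigma\ge0$ and $\eta>0$. For a set $S\subset\mathbb R^{\bar n}\times\mathbb R^{\bar n}$, let $\mathrm{Pre}_{\sigma,\eta}(S)$ be the set of pairs $(\xi_1,\xi_2)$ with $\xi_1\ne\xi_2$ for which some $y$ satisfies
$$\|y-P(\xi_i)\|\le\sigma\ \ (i=1,2),\qquad B_\eta(\Phi(\xi_1,y))\times B_\eta(\Phi(\xi_2,y))\subset S.\tag{8}$$
We call such a $y$ a *witness*, and a displacement within one of the two balls a *move*. Applying witnesses without moves produces two solutions of (3) with the same measurements and with disturbances bounded by $\sigma$.

A *trap of level $\sigma$* is a nonempty set $S$ with $S\subset\mathrm{Pre}_{\sigma,\eta}(S)$ for some margin $\eta>0$. Define
$$\rho^*:=\inf\{\sigma\ge0:\text{a trap of level }\sigma\text{ exists}\},\qquad\inf\emptyset:=\infty.\tag{9}$$

For quantitative statements, let $S_0$ be the set of all pairs and let $S_{j+1}:=\mathrm{Pre}_{\sigma,\eta}(S_j)$. These sets decrease with $j$. We put
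$$\tau(\sigma,\eta):=\inf\{j:S_j\cap\Xi^2=\emptyset\}.$$

### B. A Tournament among Copies of the Loop

Suppose that $\rho<\sigma<\rho^*$. Given $\epsilon\in(0,1]$, let
$$L:=\frac{\min\{\epsilon,\sigma-\rho\}}{10\beta mK^4},\qquad\Gamma:=L\mathbb Z^{\bar n}\cap\Xi.\tag{10}$$
A quantized measurement $v\in L\mathbb Z^l$ is *plausible* at $a\in\Gamma$ if $\|v-P(a)\|\le(\rho+\sigma)/2$. The permitted successors of $a$ form the set
$$\mathcal N(a,v):=L\mathbb Z^{\bar n}\cap B_{2KL}(\Phi(a,v)),$$
which contains $Q(\Phi(a,v))$.

Let $G_0$ be the set of pairs of distinct points of $\Gamma$. Let $G_{j+1}$ consist of those $(a_1,a_2)\in G_0$ for which some $v$, plausible at both points, satisfies $\mathcal N(a_1,v)\times\mathcal N(a_2,v)\subset G_j$. These finite sets also decrease with $j$.

**Lemma 1.** There is an integer $t$ with $1\le t\le\min\{\tau(\sigma,L),|\Gamma|^2\}$ and $G_t=\emptyset$. □

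*Proof.* Let $\hat G_j$ be the set of pairs $(\xi_1,\xi_2)$ with $(Q(\xi_1),Q(\xi_2))\in G_j$. We claim that
$$\hat G_{j+1}\subset\mathrm{Pre}_{\sigma,L}(\hat G_j).\tag{11}$$
Take $(\xi_1,\xi_2)\in\hat G_{j+1}$, put $a_i:=Q(\xi_i)$, and let $v$ be as in the definition of $G_{j+1}$. Then $\xi_1\neq\xi_2$, and
$$\|v-P(\xi_i)\|\le(\rho+\sigma)/2+KL/2\le\sigma.$$
For any $\zeta\in B_L(\Phi(\xi_i,v))$,
$$\|Q(\zeta)-\Phi(a_i,v)\|\le L/2+L+KL/2\le2KL,$$
so $Q(\zeta)\in\mathcal N(a_i,v)$. This proves (11).

If $G_{j+1}=G_j\ne\emptyset$, then (11) makes $\hat G_j$ a bounded trap of level $\sigma$, contrary to $\sigma<\rho^*$. Hence the sets $G_j$ decrease strictly until they are empty, which takes at most $|\Gamma|^2$ steps. Moreover, (11) gives $G_j\subset\hat G_j\subset S_j$ by induction, and $G_j\subset\Xi^2$. Thus $G_j$ is empty for $j\ge\tau(\sigma,L)$. Finally, $G_0\neq\emptyset$. ∎

Let the symbol $\bot$ mark an eliminated copy. For each $v$, define a map $D_v$ on $(\Gamma\cup\{\bot\})^2$ as follows.

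- If $(a_1,a_2)\in G_j\setminus G_{j+1}$ and $v$ is plausible at both entries, choose a pair in $\mathcal N(a_1,v)\times\mathcal N(a_2,v)$ outside $G_j$. One exists by the definition of $G_{j+1}$.
- Otherwise, send each entry $a\ne\bot$ at which $v$ is plausible to $Q(\Phi(a,v))$, and every other entry to $\bot$.

In both cases, a resulting entry outside $\Gamma$ is replaced by $\bot$.

A pair is *settled* if its entries are equal or one of them is $\bot$. Its *winner* is an entry other than $\bot$, or $\bot$ if there is none. Settled pairs stay settled under $D_v$. An unsettled pair either settles or passes to a smaller index $j$. By Lemma 1, every pair is therefore settled after $t$ steps, whatever the measurements are.

Now let $q:=\lceil\log_2|\Gamma|\rceil$ and $T:=qt$. Place the points of $\Gamma$ at the leaves of a complete binary tree of height $q$, and put $\bot$ at the unused leaves. A word $v_0,\dots,v_{T-1}$ is processed in $q$ rounds of $t$ steps. In round $i$, each node of height $i$ starts from the pair of values of its children, applies the maps $D_{v_j}$ of that round, and takes the winner as its value. Let $s(v_0,\dots,v_{T-1})$ be the value of the root.

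The copy that starts at leaf $a$ has a position $\pi_j(a)$ after $j$ steps. During round $i$, this is the entry on the side of $a$ in its ancestor of height $i$. Once the position is $\bot$, it is defined to remain $\bot$.

**Lemma 2.** The position $\pi_j(a)$ depends only on $a$ and $v_0,\dots,v_{j-1}$, and $\pi_0(a)=a$. Moreover:

1. If $\pi_j(a)\neq\bot$, $v_j$ is plausible at $\pi_j(a)$, and $\mathcal N(\pi_j(a),v_j)\subset\Gamma$, then $\pi_{j+1}(a)\in\mathcal N(\pi_j(a),v_j)$.
2. If $\pi_T(a)\ne\bot$, then $\pi_T(a)=s(v_0,\dots,v_{T-1})$. □

*Proof.* At the end of a round all pairs are settled, so the position of a surviving copy equals the winner of its pair. Thus positions agree across the boundary between two rounds, and the last round gives 2. Statement 1 holds in both cases of the definition of $D_v$. The dependence on $v_0,\dots,v_{j-1}$ alone follows from the construction. ∎

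By statement 2, the final position of a surviving copy does not depend on where it started. The controller will behave as one of the copies, and we show that this copy always survives.

### C. The Encrypted Controller and Its Performance

Let $\bar y(k):=Q(y(k))$, and call the times $bT,\dots,(b+1)T-1$ *block $b$*. Define
$$s_0:=Q(\xi_0),\qquad s_{b+1}:=s\big(\bar y(bT),\dots,\bar y((b+1)T-1)\big).$$
For $k=bT+j$ with $0\le j<T$, run the tournament on the measurements of block $b$ received so far, and set
$$a(k):=\pi_j(s_b),\qquad u(k):=Q\big(g(a(k))\big),\tag{12}$$
with the conventions $\pi_j(\bot)=\bot$ and $g(\bot)=0$. Since $s_b$ is computed from block $b-1$ alone, (12) has window $2T$. The sensor encrypts $\bar y(k)/L$, the server evaluates $u(k)/L$, and the actuator decrypts and multiplies by $L$.

**Theorem 1.** Suppose that Assumption 1 holds and $\rho<\sigma<\rho^*$. For every $\epsilon\in(0,1]$, the law (12) is $\epsilon$-accurate and has window
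$$W\le2\min\{\tau(\sigma,L),|\Gamma|^2\}\,\lceil\log_2|\Gamma|\rceil.\tag{13}$$
For a prime $N=O(1/\epsilon)$, each output is computed from fresh ciphertexts by a circuit over $\mathbb Z_N$ of multiplicative depth $O(\log(1/\epsilon))$ and size polynomial in $1/\epsilon$, uniformly in $k$. Hence, under Property 1, the controller runs forever without re-encryption or bootstrapping. □

*Proof.* We show by induction on $k$ that $a(0),\dots,a(k)\in\Gamma$ and that $a(i+1)\in\mathcal N(a(i),\bar y(i))$ for $i<k$. For $k=0$ this follows from $\|\xi_0\|\le R-1$.

Suppose that it holds at $k$, and let $\hat z(i)$ be the $z$-part of $a(i)$. Each entry of $\hat z(i)-z(i)$ is the sum of one rounding error and at most $m$ displacements of size at most $2KL$. Therefore, for $i\le k$,
$$\|\hat z(i)-z(i)\|\le3mKL,\qquad\|\bar y(i)-P(a(i))-w(i)\|\le4mK^2L.\tag{14}$$
By (10) and (14), $\bar y(k)$ is plausible at $a(k)$.

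Take any $a^+\in\mathcal N(a(k),\bar y(k))$. By (14), the sequence $a(0),\dots,a(k),a^+$ solves (3) with the actual disturbance and with perturbations of size at most $2KL+4mK^3L\le6mK^3L$. Then (5) yields
$$\|a^+-\xi'(k+1)\|\le\alpha L/2+6\beta mK^3L\le7\beta mK^3L\le1.\tag{15}$$
Thus $\mathcal N(a(k),\bar y(k))\subset\Gamma$. By Lemma 2, the next position of the copy $s_b$ belongs to this set, and it equals $s_{b+1}$ if the block ends. In either case it is $a(k+1)$, which completes the induction.

From (14) and (15),
$$\|u(k)-u'(k)\|\le L/2+7\beta mK^4L\le\epsilon,$$
$$\|y(k)-y'(k)\|\le K\|z(k)-z'(k)\|\le10\beta mK^4L\le\epsilon.$$
This proves (7), and (13) follows from Lemma 1.

It remains to build the circuit. Choose a prime $N>2R/L+1$ with $N=O(R/L)$. Since $y(k)$ and $u(k)$ are bounded by $R$, the transmitted integers belong to $\mathbb Z_N$.

Represent each finite-valued variable by its indicator vector. By Fermat's little theorem, $1-(v-c)^{N-1}$ is the indicator of $v=c$. So the indicator vector of $\bar y(k)$ is computed in depth $O(\log N)$. The transition matrix of $D_{\bar y(k)}$ is linear in this vector. A product of at most $t$ such matrices takes depth $\lceil\log_2t\rceil$ in a balanced tree.

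Given these products, each of the $q$ levels of the tournament takes constant depth: form the tensor product of the children's vectors, apply the matrix of the round, and read off the winner. Selecting the entry that belongs to $s_b$ and looking up the output also take constant depth.

The total depth is $O(\log N+\log t+q)$, and the size is polynomial in $N^l$ and $|\Gamma|$. The bounds follow from $|\Gamma|=O(\epsilon^{-\bar n})$ and $t\le|\Gamma|^2$. ∎

**Remark 1** (*Design procedure*). One need not know $\rho^*$. Choose any $\sigma>\rho$, define $L$ by (10), and compute the sets $G_j$. If they become empty, the proof applies. Otherwise they stabilize, and (11) certifies that $\rho^*\le\sigma$. The maps $P$, $f$, and $g$ enter the circuit only through tables. These can be stored in encrypted form without changing the bounds of Theorem 1. □

## IV. Impossibility above the Critical Level

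The following converse allows discontinuous and time-varying laws. It also allows old measurements to be stored for arbitrarily long.

**Theorem 2.** Suppose that Assumption 1 holds.

1. Let $0\le\sigma<\rho$ and $0<K\epsilon\le\rho-\sigma$. Let $M$ be the least positive integer with $2\alpha R\gamma^M\le K\epsilon$. If an $r$-limited law is $\epsilon$-accurate, then
$$\tau(\sigma,2K\epsilon)\le(r+1)(M+m)^2.\tag{16}$$
2. If $\rho>\rho^*$, there is $\epsilon_0>0$ such that no $r$-limited law is $\epsilon_0$-accurate, for any $r$. □

*Proof.* Put
$$\eta:=2K\epsilon,\qquad \ell:=M+m,\qquad k_1:=(r\ell+1)M,\qquad j:=k_1+\ell+1.$$
Then $j\le(r+1)\ell^2$. To prove 1, suppose that $S_j$ contains a pair $(\zeta_1(0),\zeta_2(0))\in\Xi^2$. We construct two disturbances $w_1$, $w_2$ and derive a contradiction. A subscript $i$ marks the signals under $w_i$.

The outputs at the times in $J:=[k_1,k_1+\ell)$ use at most $r\ell$ measurements. Since $[0,k_1)$ consists of $r\ell+1$ intervals of length $M$, one of them, say $[k_0,k_0+M)$, contains none of these measurements.

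First, apply $M$ witnesses without moves to $(\zeta_1(0),\zeta_2(0))$. This gives two solutions of (3), with disturbances bounded by $\sigma$, such that
$$B_\eta(\zeta_1(M))\times B_\eta(\zeta_2(M))\subset S_{j-M}.$$
Let $w_i$ be zero before $k_0$, and let it repeat the disturbance of $\zeta_i$ on $[k_0,k_0+M)$. By (4),
$$\|\xi_i'(k_0+M)-\zeta_i(M)\|\le2\alpha R\gamma^M\le\eta/2.$$
Since the sets $S_j$ decrease, the relation
$$(\xi_1'(k),\xi_2'(k))\in S_{j-k}\tag{17}$$
holds at $k=k_0+M$.

Next, suppose that (17) holds at some $k\in[k_0+M,k_1+\ell)$, and let $v$ be a witness. Set
$$w_i(k):=v-P(z_i(k)),$$
where $z_i(k)$ belongs to the loop closed by the limited law. Accuracy gives $\|z_i(k)-z_i'(k)\|\le\epsilon$, so $\|w_i(k)\|\le\sigma+K\epsilon\le\rho$. Now $y_1(k)=y_2(k)=v$, and accuracy gives $\|y_i'(k)-v\|\le\epsilon$. Hence
$$\|\xi_i'(k+1)-\Phi(\xi_i'(k),v)\|\le K\epsilon=\eta/2,$$
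and (17) holds at $k+1$. Since $j-k-1\ge1$, the set $S_{j-k-1}$ contains no pair of equal states. The two balls in (8) are therefore disjoint, which implies
$$\|\xi_1'(k+1)-\xi_2'(k+1)\|>\eta.\tag{18}$$

By construction, $y_1$ and $y_2$ agree before time $k_1+\ell$, except on $[k_0,k_0+M)$. Thus both $y_1=y_2$ and $u_1=u_2$ on $J$. At the last $M$ times of $J$, it follows that $z_1=z_2$ and hence $w_1=w_2$. Then (4) gives
$$\|\xi_1'(k_1+\ell)-\xi_2'(k_1+\ell)\|\le2\alpha R\gamma^M\le\eta/2,$$
which contradicts (18). This proves 1.

For 2, take a trap $S$ of level $\sigma<\rho$ and margin $\eta_0$. Witnesses without moves keep a pair in $S$ and eventually bring both states into $\Xi$, so $S$ meets $\Xi^2$. For $\eta\le\eta_0$, induction gives $S\subset S_j$ for every $j$, so $\tau(\sigma,\eta)=\infty$. By 1, the claim holds with $\epsilon_0:=\min\{\eta_0/2,\rho-\sigma\}/K$. ∎

Both $M$ and $\log|\Gamma|$ are $O(\log(1/\epsilon))$. Thus (13) and (16) bound the required number of measurements from both sides by the same function $\tau$, up to logarithmic factors. The two bounds use levels slightly above and below $\rho$, and margins proportional to $\epsilon$.

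## V. Design using Random Dither

In the proof of Theorem 2, the disturbance cancels every small action of the controller. It cannot do so if these actions are random and independent of it. The controller can then send its state through the plant, under the following condition.

**Assumption 2.** There are $d\in\{1,\dots,m\}$ and $\kappa>0$ such that $P$ does not depend on $u(k-1),\dots,u(k-d+1)$, and increasing the first component of $u(k-d)$ by any $c\ge0$ increases the first component of $P$ by at least $\kappa c$. □

Up to reordering components and changing a sign, this holds for every linear plant (1) that depends on its input.

Given $\epsilon,\delta\in(0,1)$, we choose the parameters anew. Let $\mu:=\lceil1/\kappa\rceil L$ and $\bar e:=KL+\mu$, with $L$ such that $3K\beta\bar e=\epsilon$. Let
$$\Lambda:=L\mathbb Z^n\cap B_R(0),\qquad R_1:=(2\alpha+1)R,\qquad Y:=R_1+1,$$
and let $T$ be the least integer satisfying
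$$2\alpha R\gamma^T\le\bar e,\qquad T\ge d+32\,(Y/L)^2\ln(|\Lambda|/\delta).\tag{19}$$
The server draws independent uniform signs $\omega_a(k)\in\{\pm1\}$ for $a\in\Lambda$ and $k\ge0$. Let $\mathsf e_1$ be the first unit vector and $\bar y^1$ the first component of $\bar y$.

**Algorithm 1** (block $b$, starting from $s_0:=Q(x_0)$).

1. Set $x(bT):=s_b$. During the block, use
$$x(k+1)=Q\big(f(x(k),\bar y(k))\big),\qquad u(k)=Q\big(g(x(k))\big)+\mu\,\omega_{s_b}(k)\,\mathsf e_1.\tag{20}$$
2. At the end of the block, let $\hat s_b$ be the first maximizer over $a\in\Lambda$ of
$$C_a:=\sum_{k=bT}^{(b+1)T-d-1}\omega_a(k)\,\bar y^1(k+d).$$
3. Run the state recursion in (20) for $T$ steps from $\hat s_b$, using the measurements of block $b$. Let $s_{b+1}$ be the result. If the run leaves $B_{R_1}(0)$ or ends outside $\Lambda$, set $s_{b+1}:=0$.

Steps 2 and 3 do not use $s_b$. Hence each output depends only on the measurements and signs of the current and the previous block.

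**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and let $\rho$ be arbitrary. For every disturbance that is bounded by $\rho$ and independent of the signs, Algorithm 1 keeps $x$, $y$, and $u$ bounded by $R_1$, and
$$\Pr\{\text{(7) fails at time }k\}\le\delta\qquad\text{for every }k.\tag{21}$$
Its window is $2T=O(\epsilon^{-2}\log(1/(\epsilon\delta)))$. Under Property 1, it is evaluated without re-encryption by circuits of size polynomial in $1/\epsilon$ and $\log(1/\delta)$. □

*Proof.* By independence we may fix $w$. Let $\xi:=\mathrm{col}\{x,z\}$, where $z$ is the actual input–output history. Under (20), $\xi$ solves (3) with perturbations of size at most $\bar e$.

We first show that $\|\xi(bT)\|\le R$ for all $b$, whatever the signs are. This is true for $b=0$. If it holds for $b$, then (5) gives
$$\|\xi(bT+j)-\xi'(bT+j)\|\le2\alpha R\gamma^j+\beta\bar e,\qquad0\le j\le T,\tag{22}$$
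where, at $j=T$, the controller state is the one produced by (20). Since $\beta\bar e\le1/3$, all these states are bounded by $R_1$. At $j=T$ the right-hand side is at most $2\beta\bar e\le1$, so that state is bounded by $R$. Replacing its controller part by $s_{b+1}\in\Lambda$ preserves this bound.

This proves the boundedness claim and $|\bar y^1|\le Y$. It also shows that the replacement changes nothing when $\hat s_b=s_b$.

Next we bound the probability that $\hat s_b\ne s_b$. Let $\mathcal F_k$ be generated by the signs up to time $k$. By causality and Assumption 2, $u(i)$ is $\mathcal F_i$-measurable and $y(i)$ is $\mathcal F_{i-d}$-measurable. For $k$ in block $b$, both $s_b$ and $x(k)$ are $\mathcal F_{k-1}$-measurable. Therefore, given $\mathcal F_{k-1}$, the measurement $y(k+d)$ depends only on $\omega_{s_b}(k)$.

Changing this sign from $-1$ to $1$ increases $\bar y^1(k+d)$ by at least $2\kappa\mu-L\ge L$. Hence
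$$\mathbb E\big[\omega_a(k)\,\bar y^1(k+d)\mid\mathcal F_{k-1}\big]\ \begin{cases}\ge L/2,&a=s_b,\\=0,&a\ne s_b.\end{cases}$$
The $k$-th term of $C_a$ is $\mathcal F_k$-measurable and lies in $[-Y,Y]$. Condition on $\mathcal F_{bT-1}$, which fixes $s_b$, and put $\theta:=(T-d)L/4$. By the Azuma–Hoeffding inequality, the event $C_{s_b}\le\theta$ and each event $C_a\ge\theta$ with $a\ne s_b$ have probability at most
$$\exp\big(-(T-d)L^2/(32Y^2)\big)\le\delta/|\Lambda|.$$
Thus $\Pr\{\hat s_b\ne s_b\}\le\delta$.

Finally, let $k$ lie in block $b\ge1$ and suppose that $\hat s_{b-1}=s_{b-1}$. Then (20) runs without interruption from time $(b-1)T$. By (5) and (19), $\|\xi(k)-\xi'(k)\|\le2\beta\bar e$. In block $0$ the same bound always holds, because the initial error is at most $L/2$. The errors in $u(k)$ and $y(k)$ are then at most $\bar e+2K\beta\bar e\le\epsilon$, which proves (21).

The window follows from (19). Each output takes polynomially many look-ups in tables of polynomial size, additions, and comparisons. Take a prime $N>2Y/L$ with $N=O(Y/L)$. The bits of the measurements are linear in their indicator vectors, and Boolean gates are polynomials over $\mathbb Z_N$. This gives the circuit. ∎

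The guarantee (21) does not exclude occasional failures over an infinite horizon. A failure does not propagate, since a single correct decoding restores (7) for the next block.

## VI. Discussions

### A. Controllers with No Critical Level

For several classes of controllers the link is never needed, and the design does not use a model of the plant.

**Proposition 1.** Suppose that the Lipschitz controller (2) satisfies one of the following conditions.

- (a) Any two bounded trajectories driven by the same bounded input satisfy $\inf_k\|x_1(k)-x_2(k)\|=0$.
- (b) All maps $f(\cdot,y)$ are nonexpansive in one common norm.
- (c) $f(x,y)=Fx+G(y)$ for an arbitrary matrix $F$.

Then $\rho^*=\infty$ whenever Assumption 1 holds.

Moreover, replace (1) and Assumption 1 by any plant and class of disturbances with the following two properties. The original signals $x'$, $y'$, $u'$ are uniformly bounded. Perturbations of size $\bar e$ in the initial state, update, and output of (2) change these signals by an amount that tends to zero with $\bar e$, uniformly in time and disturbance. Then an $\epsilon$-accurate law with a finite window of quantized measurements exists for every $\epsilon>0$. □

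*Proof.* We first show that there is no bounded trap when $(\Phi,P)$ is replaced by $(f,0)$.

Under (a), witnesses without moves would give two bounded trajectories that stay more than $2\eta$ apart from the first step on. This is excluded.

Under (b), move one state toward the other after each witness. The distance in the given norm falls by a fixed amount at each step until the states coincide, which is impossible in a trap.

Under (c), the difference obeys $\Delta(k+1)=F\Delta(k)+e(k)$, where any $\|e(k)\|\le\eta$ can be chosen. If $F$ has an eigenvalue outside the closed unit disc, one move makes $\Delta$ unbounded. Otherwise $\Delta$ can be steered to zero, because a reachable linear system with all eigenvalues in the closed unit disc is null controllable with arbitrarily small inputs [21]. Both outcomes are impossible in a bounded trap.

Now suppose that the loop has a trap. The pairs reachable from one of its pairs by witnesses and moves form a trap, which is bounded by (5). Its witnesses are bounded as well. No pair in it has equal controller states, since $m$ witnesses without moves would then make the loop states equal. Its projection on the controller states is thus a bounded trap for $(f,0)$, a contradiction. Hence $\rho^*=\infty$.

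For the last claim, use the construction of Section III with $(f,0)$. Take $R$ and $\rho$ larger by one than the bound on the original signals, take $\sigma=\rho+1$, and let $L$ be small. Lemmas 1 and 2 remain valid, as they use only $KL\le\sigma-\rho$ and the absence of bounded traps. A successor in $\mathcal N(a(k),\bar y(k))$ perturbs the update of (2) by at most $3KL$. The initial state and the output are perturbed by at most $L/2$. For small $L$, the assumed robustness shows inductively that $\bar y(k)$ is plausible, that $\mathcal N(a(k),\bar y(k))\subset\Gamma$, and that (7) holds. ∎

Condition (b) includes saturated integrators. Condition (a) includes unstable nonlinear controllers. Indeed, suppose that a quadratic form $V$, possibly indefinite as in dominance theory [22], satisfies
$$V\big(f(x_1,y)-f(x_2,y)\big)\le V(x_1-x_2)-\|x_1-x_2\|^2.$$
Summing along two bounded trajectories shows that their difference is square summable, so (a) holds.

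### B. Comparison to Previous Results

Table I compares the requirements of the designs.

**Table I. Requirements of encrypted dynamic controllers**

| Design | Controller | Re-encryption | Operations behind one output |
|---|---|---|---|
| [1], [5] | linear | output | bounded |
| [6], [7] | nonlinear, with input–output or observer form | output | bounded |
| [9] | linear and stable | none | bounded |
| [10] | linear | none | unbounded linear recursion |
| [4] | nonlinear and analytic | none | unbounded, with bootstrapping |
| Theorem 1 | nonlinear, Assumption 1, $\rho<\rho^*$ | none | bounded |
| Theorem 3 (randomized) | nonlinear, Assumptions 1 and 2 | none | bounded |

For linear controllers, the design of [1] has multiplicative depth one and is much cheaper than ours. Our results concern when its link can be dispensed with, and they cover nonlinear controllers.

Theorem 2 does not apply to designs that let a ciphertext undergo unboundedly many operations, or that keep a state at the sensor or actuator. It also uses the fact that every disturbance sequence bounded by $\rho$ in (1) is admissible.

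## VII. Example

Consider a linear plant and an unstable controller with saturation,
$$y(k)=-\tfrac34u(k-1)+w(k),\qquad u(k+1)=\psi(u(k-1))+y(k),\tag{23}$$
where $\psi(v):=\max\{-1,\min\{1,3v/2\}\}$. The controller state is $\mathrm{col}\{u(k),u(k-1)\}$, we have $m=1$, and all initial values are zero.

From any initial state, the values of $u(k-1)$ stored in $x$ and in $z$ agree after one step. The loop then reads
$$u(k+1)=\chi(u(k-1))+w(k),\qquad\chi(v):=\psi(v)-3v/4.$$
The slopes of $\chi$ are $\pm3/4$, so Assumption 1 holds. Assumption 2 holds with $d=1$ after a change of sign. The controller is in input–output form, so re-encrypting its output works at every disturbance level.

**Proposition 2.** The loop (23) has $\rho^*=1/6$. □

*Proof.* Suppose that a trap of level $\sigma<1/6$ exists, and apply witnesses without moves. Both outputs satisfy $\limsup|u(k)|\le4\sigma<2/3$, so they eventually stay where $\psi$ is linear. Their difference is then multiplied by $3/2$ every two steps. Being bounded, it must vanish. The two loop states then coincide, a contradiction.

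Conversely, for small $\eta>0$ let $c_1:=2/3-10\eta$ and $c_2:=2/3+5\eta$. Let $S$ consist of the pairs with the following properties.

- In the first state, $u(k)$ is within $\eta$ of $c_1$, and both stored values of $u(k-1)$ are within $2\eta$ of $c_1$.
- In the second state, $u(k)$ is within $4\eta$ of $c_2$, and both stored values of $u(k-1)$ are within $5\eta$ of $c_2$.

The two states are distinct. Let $v_i$ be the value of $u(k-1)$ in the $i$-th controller state. Then $\psi(v_1)\in[1-18\eta,1-12\eta]$ and $\psi(v_2)=1$. Choose $y:=c_1-\psi(v_1)$. The next outputs are $c_1$ and a point within $3\eta$ of $c_2$, so every move keeps the pair in $S$. Both disturbances equal $1/6+O(\eta)$. Letting $\eta\to0$ gives $\rho^*\le1/6$. ∎

By Theorems 1 and 2, a deterministic design attains every accuracy without the link if $\rho<1/6$, and cannot if $\rho>1/6$. The latter is exactly the range in which the disturbance can drive the controller into saturation.

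The same loop shows that the window of Theorem 3 has the optimal order when $\delta\le\epsilon^3$. A *randomized law with window $W$* is a sequence of measurable functions of the last $W$ measurements and of a random seed independent of $w$.

**Theorem 4.** Consider (23) with $\rho=1$, $0<\epsilon\le1/25$, and $0<\delta\le\epsilon^3$. If a randomized law with window $W$ satisfies (21) for every admissible disturbance, then
$$W\ge\frac{\ln(1/\delta)}{6000\,\epsilon^2}.$$
□

*Proof.* Let $v(2),v(3),\dots$ be independent, with density $p(v):=7\cos^2(7\pi v/2)$ on $[-1/7,1/7]$. For $\lambda\in\{\pm1\}$, choose $w$ so that the original loop has
$$y'(0)=y'(1)=\lambda,\qquad y'(k)=v(k)\quad(k\ge2).$$
Then $u'(1)=u'(2)=\lambda$, and $u'(k+1)=\lambda+v(k)$ for $k\ge2$. The disturbance is admissible, because $w(0)=w(1)=\lambda$ and $|w(k)|\le\frac17+\frac34\cdot\frac87=1$ afterwards.

Under the randomized law,
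$$y(k)=v(k)+\vartheta(k),\qquad\vartheta(k):=-\tfrac34\big(u(k-1)-u'(k-1)\big),$$
where $\vartheta(k)$ is determined by $\lambda$, the seed, and $v(i)$ for $i<k$. Let $\tilde y(k)$ be $v(k)$ plus the value of $\vartheta(k)$ clipped to $[-\epsilon,\epsilon]$.

With probability at least $1-(W+1)\delta$, (7) holds at all times $2,\dots,W+2$. In that case $\tilde y=y$ at the times $2,\dots,W+1$, and $u(W+2)$ has the sign of $\lambda$. Applying the law at time $W+2$ to $\tilde y(2),\dots,\tilde y(W+1)$ therefore gives a test for $\lambda$ whose two error probabilities sum to at most $2(W+1)\delta$.

Fix the seed. For each $\lambda$, the earlier values of $v$ can be recovered recursively from those of $\tilde y$. So the joint density $p_\lambda$ of these $W$ samples is a product of translates of $p$. Each shift has size at most $\epsilon$ and depends only on earlier samples. The derivative of $\sqrt p$ has $L^2$ norm $7\pi/2$, so for $|c|,|c'|\le\epsilon$,
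$$\int\sqrt{p(v-c)\,p(v-c')}\,dv\ge1-\tfrac12(2\epsilon)^2(7\pi/2)^2\ge1-250\epsilon^2.$$
Integrating from the last sample to the first gives $\int\sqrt{p_1p_{-1}}\ge(1-250\epsilon^2)^W$.

By Le Cam's inequality [23], the two error probabilities of any test sum to at least $\frac12(\int\sqrt{p_1p_{-1}})^2$. We average over the seed and use $1-c\ge\exp(-2c)$ for $0\le c\le1/2$ to obtain
$$4(W+1)\delta\ge\exp(-1000\,\epsilon^2W).\tag{24}$$
If the claimed bound failed, the right-hand side of (24) would exceed $\delta^{1/6}$. Since $\epsilon^{-2}\le\delta^{-2/3}$, the left-hand side would be at most $\delta^{1/3}\ln(1/\delta)/1500+4\delta$. This is less than $\delta^{1/6}$ for $\delta\le25^{-3}$, a contradiction. ∎

## VIII. Conclusion

For Lipschitz, exponentially incrementally stable loops with an input–output plant and a memoryless sensor and actuator, we have located the disturbance level at which deterministic encrypted control with boundedly many operations begins to need re-encryption. Below this level, a tournament among copies of the loop recovers the controller state from the measurements alone. Above it, no such design is arbitrarily accurate. Under a relative degree condition, random dither gives a probabilistic guarantee at every level, with a window whose order is optimal in general for small failure probabilities. The behavior at the critical level itself, and circuits that avoid enumerating a grid of states, remain open.
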